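\documentclass[a4paper,12pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\bel}{\mathsf{bel}}
\newcommand{\pow}{\mathsf{pow}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\S}{\mathcal{S}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{Maximin optimality of the hyper-cube among all valid inferential models in linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Martin, Xu, Zhang and Liu proposed an inferential model (IM) for variable selection based on a hyper-cube predictive random set, and asserted that it is maximin optimal among admissible predictive random sets. That assertion fails as formulated. We take the worst case over the assertions too, and prove an exact finite-sample optimality theorem over a much larger class: all valid IMs, with no equivariance or shape restriction. For every design, the hyper-cube is maximin if and only if the signal size reaches a positive threshold. At levels up to $1/5$, the threshold is at most an absolute constant times the critical value $c$, whatever the dimension, correlations and degrees of freedom. With known variance, it is at most $c+\kappa$ plus an exponentially small term, where $\kappa$ is the reversed hazard rate of the maximum modulus at $c$, and this bound is sharp as $\kappa\to\infty$. Equivalently, max-$t$ intervals are minimax for the probability of covering false values among all simultaneous confidence sets. The main tool is a dimension-free Gaussian inequality for products of arbitrary Borel sets.
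\end{abstract}

\section{Introduction}

\subsection{Background}

An inferential model (IM) gives each assertion about a parameter a data-dependent degree of belief. It is valid if false assertions rarely receive high belief \citep{ml2013}. Many IMs are valid, so one would like to know which is the most efficient. For variable selection in Gaussian linear regression, \citet{mxzl} proposed the IM built from a hyper-cube predictive random set. Its plausibility regions are the max-$t$, or sup-$t$, simultaneous confidence intervals. Their main result, Theorem~4, states that a predictive random set which is \emph{balanced}, or invariant under the symmetries of the problem, is maximin optimal among admissible predictive random sets. Their Corollary~1 applies this to the hyper-cube.

Recent finite-sample work on IM efficiency concerns other criteria. \citet{raner.a} gives a Hunt--Stein reduction for Choquet risk and proves that the Gaussian possibility contour is minimax for radial losses. \citet{raner.b} minimizes the volume of plausibility regions, and \citet{wangliu} treat a scalar parameter in the Behrens--Fisher problem. These results do not cover simultaneous assertions about individual coordinates.

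The closest results come from simultaneous inference. \citet{spjotvoll} proved that multiple $t$-tests are maximin when the \emph{expected number} of errors is constrained. That constraint is additive over coordinates and does not involve their dependence, whereas IM validity constrains the probability of any error. Under the latter constraint, \citet{wijsman} constructed smallest equivariant families of confidence sets, and \citet{naiman} found weights for which a given band has the least average width within a class of bands. \citet{mopm} showed that the sup-$t$ band minimizes a worst-case regret in the widths among translation equivariant bands. For testing, \citet{lrs} proved maximin theorems among monotone rules, and \citet{rosset} showed that non-monotone rules can do better. Lower bounds for unrestricted simultaneous intervals are available asymptotically or in terms of rates \citep{dumbgen,widths}. We know of no exact maximin theorem for the hyper-cube that allows arbitrary correlations and arbitrary valid competitors.

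\subsection{Lack of optimality: an illustration}
\label{SS:example}

The original claim has to be reformulated before it can be strengthened. Let $T_j$ be the $t$-statistic for the coefficient $\theta_j$, $j=1,\ldots,p$, where $p\ge2$, and let $U$ have the joint null distribution of these statistics. Definition~6 of \citet{mxzl} asks for a predictive random set that is best \emph{separately} for each union $A$ of the assertions $A_j=\{\theta_j\ne0\}$. The quantity to be maximized is the probability of high belief in $A$, minimized over the signed permutations of the data that leave $A$ fixed.

Take $A=A_1$. The hyper-cube and the admissible slab $\{u:|u_1|\le|U_1|\}$ give it beliefs
\[ \prob_U\{\|U\|_\infty<|T_1|\} \quad\text{and}\quad \prob_U\{|U_1|<|T_1|\}, \]
respectively. The signed permutations that fix $A_1$ change neither expression, and the second is strictly larger whenever $T_1\ne0$. The hyper-cube is balanced, so Theorem~4 and Corollary~1 of that paper are false as stated. The proof given there replaces a focal element by an invariant subset, which in general has smaller probability and so carries less belief.

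The slab, of course, says nothing about $A_2,\ldots,A_p$. A meaningful criterion should therefore take the worst case over the assertions as well as over the signs.

\subsection{Main contributions}

We measure an IM by its smallest probability of giving belief $1-\alpha$ to an assertion that is true by a margin of at least $\delta$ standard errors. The competitors are all valid IMs. They may have disconnected plausibility regions, may adapt their shape to the data, and may be randomized. Write $c$ for the $1-\alpha$ quantile of $\|U\|_\infty$, and $\kappa$ for the density of $\|U\|_\infty$ at $c$ divided by $1-\alpha$.

First, for every design there is a threshold $\delta^\star$ such that the hyper-cube is exactly maximin if and only if $\delta\ge\delta^\star$ (Theorem~\ref{thm:reduce}).

Second, our main result (Theorem~\ref{thm:main}) bounds this threshold. For $\alpha\le1/5$ we have $\delta^\star\le Cc$, with $C$ an absolute constant. With known variance, $\delta^\star\le(c+\kappa)\coth(c^2)$, and nearly the same bound holds when the variance is estimated with many degrees of freedom. For example, with known variance, $\alpha=0.05$ and up to a million arbitrarily correlated predictors, the hyper-cube is maximin whenever its power is at least $0.62$.

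Third, the threshold is always positive. With known variance, we find it exactly for orthogonal designs, and show for $\alpha\le1/5$ that $\delta^\star=c+\kappa+O(1/\kappa)$ uniformly over designs with $\kappa\ge1$ (Theorem~\ref{thm:lower}).

\subsection{Outline of the paper}

Section~\ref{S:im} describes the IMs and the criterion. Section~\ref{S:general} reduces optimality to an inequality for product sets and develops the tools for proving it. Section~\ref{S:reg} gives the bounds on the threshold, and Section~\ref{S:discuss} lists what remains open. Proofs are in the Appendix.

\section{IMs for regression}
\label{S:im}

\subsection{Association}

Consider the Gaussian linear model with $n$ observations, an intercept, and a centered design matrix $X$ of full rank $p\ge2$. Scale the coefficients as $\theta_j=\beta_j/\{(X^\top X)^{-1}\}_{jj}^{1/2}$, and let $L$ be the correlation matrix corresponding to $(X^\top X)^{-1}$. The least-squares estimators satisfy
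\[ \hat\theta=\theta+\sigma Z,\qquad \hat\sigma=\sigma V, \]
where $Z\sim\mathsf{N}_p(0,L)$ and $\nu V^2\sim\chi^2_\nu$ are independent and $\nu=n-p-1\ge1$. Thus $\hat\theta=\theta+\hat\sigma U$ with $U=Z/V$, and $T_j=\hat\theta_j/\hat\sigma$. We write $\nu=\infty$ for the case of known $\sigma$, in which $V=1$.

The data can be written as $Y=(\hat\theta,\hat\sigma,W)$, where $W$ is independent of $(Z,V)$ and has a known distribution. We allow $W$ to contain a uniform random number. For $\nu\ge2$, the standardized residuals already provide one.

\subsection{IM validity}

\begin{defn}
A \emph{valid IM} assigns to each $y$ a function $\bel_y$ from subsets of $\RR^p$ to $[0,1]$, non-decreasing under inclusion, such that
\[ \prob_{\theta,\sigma}\{\bel_Y(A)\ge1-\alpha\}\le\alpha \quad\text{for all $A$, $\theta\notin A$, $\sigma$, and $\alpha\in(0,1)$}. \]
We assume that $\bel_y(\{\vartheta:\vartheta_j\ne a\})$ is jointly Borel measurable in $(y,a)$.
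\end{defn}

The IMs compared by \citet{mxzl} have the special form $\bel_y(A)=\prob_\S\{\hat\theta-\hat\sigma\S\subseteq A\}$. Here $\S$ is an \emph{admissible predictive random set}: its possible values $S$, called focal elements, are closed and nested, and $\prob_\S\{\S\subseteq E\}=\sup_{S\subseteq E}\prob(U\in S)$. The \emph{hyper-cube IM} takes $\S=\{u:\|u\|_\infty\le\|U\|_\infty\}$.

\subsection{Maximin optimality}

For non-empty $K\subseteq\{1,\ldots,p\}$ and $a\in\RR^p$, let
\[ A_{K,a}=\{\vartheta:\vartheta_j\ne a_j\text{ for some }j\in K\}. \]

\begin{defn}
Fix $\alpha\in(0,1)$. The \emph{minimum power} of an IM at signal size $\delta\ge0$ is
\[ \pow_\delta(\bel)=\inf\prob_{\theta,\sigma}\{\bel_Y(A_{K,a})\ge1-\alpha\}, \]
where the infimum is over all $K,a,\theta,\sigma$ with $\max_{j\in K}|\theta_j-a_j|\ge\delta\sigma$. A valid IM is \emph{maximin at $\delta$} if no valid IM has larger minimum power.
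\end{defn}

For an IM built from a predictive random set, the probability above depends on $(a,\theta,\sigma)$ only through $(\theta-a)/\sigma$. In that class one may therefore set $a=0$, which leaves exactly the unions of $A_1,\ldots,A_p$ considered by \citet{mxzl}. A general IM can favor $a=0$ at the expense of other values, as step-down tests do. We include all $a$ because an IM is meant to assess all of these assertions.

Let $F$ be the distribution function of $\|U\|_\infty$, and put
\[ c=F^{-1}(1-\alpha),\qquad I=[-c,c],\qquad \kappa=F'(c)/F(c). \]
Let $M_\delta$ be the distribution of $(Z_1\pm\delta)/V$, with an independent fair sign. The hyper-cube IM has $\bel_y(A_{K,a})=F(\max_{j\in K}|\hat\theta_j-a_j|/\hat\sigma)$, so its minimum power is $1-M_\delta(I)$.

\section{General optimality results}
\label{S:general}

\subsection{Setup}

Let $\phi$ be the standard normal density and $f$ the density of $U_1$. Put $\zeta_b=Rb/\sqrt{\nu+b^2}$, where $R\ge0$ and $R^2\sim\chi^2_{\nu+1}$; for $\nu=\infty$, put $\zeta_b=b$. A change of variable gives
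\begin{equation}
\label{eq:zeta}
\E\{V\phi(Vb)\psi(Vb)\}=f(b)\,\E\psi(\zeta_b)
\end{equation}
for measurable $\psi\ge0$. In particular, $M_\delta$ has density $m_\delta(b)=e^{-\delta^2/2}f(b)\,\E\cosh(\delta\zeta_b)$. Write $\omega_\delta(b)=m_\delta(b)/m_\delta(c)$.

Let $G$ be the distribution function of $\|Z\|_\infty$ and $\rho=G'/G$, so that $\kappa=\rho(c)$ when $\nu=\infty$. For $x>0$, define
\[ g_j(x)=\prob\{\|Z\|_\infty\le x\mid Z_j=x\},\qquad s_j(x)=\phi(x)g_j(x),\qquad w_j=\E\{Vs_j(Vc)\}. \]
The partial derivative of $\prob\{|U_i|\le b_i\text{ for all }i\}$ in $b_j$, at $(c,\ldots,c)$, is $2w_j$. So $w_j$ is the weight of the $j$th face of the cube, and $F'(c)=2\sum_jw_j$. Likewise, $G'=2\sum_js_j$.

\begin{lem}
\label{lem:basic}
The functions $g_j$ and $F'/f$ are strictly increasing on $(0,\infty)$, and $x\rho(x)$ is non-increasing. Also, $G'(x)\le(x+1/x)\{1-G(x)\}$. If $\alpha\le1/5$, then $c>1.28$ and $G(c)\ge3/5$, and $\kappa\le\nu c/(\nu+c^2)$ for finite $\nu$.
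\end{lem}

\begin{proof}
See Appendix~\ref{A:basic}.
\end{proof}

\subsection{Reduction to product sets}

From now on, $B=B_1\times\cdots\times B_p$ denotes a product of Borel subsets of $\RR$.

\begin{thm}
\label{thm:reduce}
The hyper-cube IM is maximin at $\delta$ if and only if
\begin{equation}
\label{eq:key}
\prob(U\in B)-(1-\alpha)\le\sum_{j=1}^pw_j\int\{1_{B_j}(b)-1_I(b)\}\,\omega_\delta(b)\,db\quad\text{for all $B$}.
\end{equation}
There is $\delta^\star=\delta^\star(L,\nu,\alpha)\in[0,\infty]$ such that this holds exactly when $\delta\ge\delta^\star$. If $\delta>\delta^\star$ and the IM of an admissible predictive random set is maximin at $\delta$, then its events $\{\bel_Y(A_j)\ge1-\alpha\}$ agree almost surely with the hyper-cube's events $\{|T_j|\ge c\}$.
\end{thm}

\begin{proof}
See Appendix~\ref{A:reduce}.
\end{proof}

Sufficiency is a Hunt--Stein averaging argument \citep{kiefer}, and the idea of choosing weights to suit a given band appears in \citet{naiman}. The difficulty lies in proving \eqref{eq:key}. The sets $B_j$ need not be intervals, and some $w_j$ can be extremely small. We split $\prob(U\in B)$ according to whether $U$ is outside or inside the cube.

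\subsection{Outside the cube}

The following inequality is our main tool. It bounds the mass gained outside a cube by a sum of one-dimensional integrals. The weights are exact at the faces and decay at a Gaussian rate far from them.

\begin{thm}
\label{thm:gauss}
For every $L$, every $x>0$ and every $B$,
\[ \prob\{Z\in B,\ \|Z\|_\infty>x\}\le\sum_{j=1}^ps_j(x)\int_{B_j\setminus[-x,x]}\exp\Bigl\{\rho(x)(|z|-x)-\frac{(|z|-x)^2}{2}\Bigr\}\,dz. \]
\end{thm}

\begin{proof}
See Appendix~\ref{A:gauss}.
\end{proof}

The idea is to multiply the Gaussian density by $e^{d^2/2}$, where $d$ is the Mahalanobis distance to the cube. The product is still even and log-concave, so rearrangement and Brunn--Minkowski inequalities apply to it. Removing the factor afterwards produces the decay.

For unknown variance, it is not enough to apply Theorem~\ref{thm:gauss} at $x=Vc$, because $\rho(Vc)$ grows with the dimension when $V$ is small. We apply it at the higher level $c\max(V,V_0)$, for a cutoff $V_0$ of our choosing, and charge the mass in between to the largest coordinate.

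\begin{lem}
\label{lem:outer}
Let $V_0>0$ be a random variable independent of $(Z,V)$. For $b\ge c$, put $\xi=\min\{Vb,\,c\max(V,V_0)\}$ and
\[ h_j(b)=\E\bigl[Vs_j(\xi)\exp\{\rho(\xi)(Vb-\xi)-(Vb-\xi)^2/2\}\bigr]. \]
Then $\prob\{U\in B,\ \|U\|_\infty>c\}\le\sum_j\int_{B_j\setminus I}h_j(|b|)\,db$ for every $B$.
\end{lem}

\begin{proof}
See Appendix~\ref{A:lemmas}.
\end{proof}

\subsection{Inside the cube}

\begin{lem}
\label{lem:inner}
Let $\eta=(1+1/\nu)\kappa$. For every $B$,
\[ \prob\{U\in B,\ \|U\|_\infty\le c\}\le1-\alpha-\sum_{j=1}^pw_j\int_{I\setminus B_j}e^{-\eta(c-|b|)}\,db. \]
\end{lem}

\begin{proof}
See Appendix~\ref{A:lemmas}.
\end{proof}

Adding the bounds in Lemmas~\ref{lem:outer} and~\ref{lem:inner} shows that \eqref{eq:key} holds whenever, for some $V_0$,
\begin{align}
h_j(b)&\le w_j\,\omega_\delta(b) &&\text{for all $b\ge c$ and all $j$},\label{eq:out}\\
\omega_\delta(b)&\le e^{-\eta(c-b)} &&\text{for all $0\le b\le c$}.\label{eq:in}
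\end{align}
A comparison with every valid IM is thus reduced to inequalities in one real variable.

\section{Model uncertainty in regression}
\label{S:reg}

\subsection{Optimality of the hyper-cube}

\begin{thm}
\label{thm:main}
For every $\delta\ge\delta^\star$, every valid IM satisfies $\pow_\delta(\bel)\le1-M_\delta(I)$, and the hyper-cube IM attains this bound. The following hold for every $p$ and every design.
\begin{itemize}
\item[(a)] If $\nu=\infty$, then $\delta^\star\le c+\kappa+(\log2)/c$ for every $\alpha\in(0,1)$, and
\[ \delta^\star\le(c+\kappa)\coth(c^2)\quad\text{for }\alpha\le1/5. \]
\item[(b)] There is an absolute constant $C$ such that $\delta^\star\le Cc$ for all $\nu\ge1$ and $\alpha\le1/5$.
\item[(c)] For each $\eps\in(0,1)$ and $\delta_0>0$ there is $\nu_0$, depending only on $\eps$ and $\delta_0$, such that $\delta^\star\le\delta_0$ whenever $\nu\ge\nu_0$, $\alpha\le1/5$ and
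\[ \{c+\rho(c-\eps)+\eps\}\coth(c^2)\le\delta_0. \]
\end{itemize}
\end{thm}

\begin{proof}
The first sentence is Theorem~\ref{thm:reduce}. For (a)--(c), see Appendix~\ref{A:main}.
\end{proof}

The hyper-cube IM does not depend on $\alpha$ or $\delta$, so a single IM is optimal at all of these levels and signal sizes. In part~(c), optimality is exact at each $\nu\ge\nu_0$.

To see the size of the bound in (a), take $\alpha=0.05$ and $p\le10^6$. Bonferroni's inequality gives $c\le5.46$, and $c\ge1.95$ always. Lemma~\ref{lem:basic} gives $\kappa\le(c+1/c)/19$. It follows that $\delta^\star\le c+0.3$, a signal size at which the power is below $0.62$. So the theorem covers the usual range of power calculations.

The proof of Theorem~\ref{thm:reduce} uses a competing IM only through its simultaneous confidence sets, so the result can be stated without IMs. Let $\CC_1(Y),\ldots,\CC_p(Y)$ be any jointly measurable confidence sets with simultaneous coverage at least $1-\alpha$. Then, for $\delta\ge\delta^\star$,
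\[ \sup_{j,\theta,\sigma}\ \sup_{|a-\theta_j|\ge\delta\sigma}\prob_{\theta,\sigma}\{a\in\CC_j(Y)\}\ge M_\delta(I), \]
with equality for the max-$t$ intervals $\hat\theta_j\pm c\hat\sigma$.

\subsection{Sharpness of the threshold}

\begin{thm}
\label{thm:lower}
If the hyper-cube IM is maximin at $\delta$, then
\begin{equation}
\label{eq:nec}
2m_\delta(c)\ge\kappa M_\delta(I).
\end{equation}
Moreover:
\begin{itemize}
\item[(a)] $\delta^\star>0$ for every $L$, $\nu$ and $\alpha$.
\item[(b)] If $\nu=\infty$, $\alpha\le1/5$ and $\kappa\ge1$, then $\delta^\star\ge c+\kappa-1/\kappa$.
\item[(c)] If $\nu=\infty$ and the design is orthogonal, then \eqref{eq:nec} is also sufficient.
\end{itemize}
\end{thm}

\begin{proof}
See Appendix~\ref{A:lower}.
\end{proof}

Under the conditions of (b), Theorems~\ref{thm:main} and~\ref{thm:lower} together give $\delta^\star=c+\kappa+O(1/\kappa)$. For orthogonal designs and fixed $\alpha$, we have $\kappa\sim c\log\{1/(1-\alpha)\}\to\infty$ as $p\to\infty$. Hence neither $c$ nor $\kappa$ can be dropped from the upper bound.

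When \eqref{eq:nec} fails, the hyper-cube is beaten by an IM that occasionally reports a single point and otherwise reports a slightly larger cube. We do not recommend that IM. It shows that validity alone cannot single out the hyper-cube for weak signals.

\section{Discussion}
\label{S:discuss}

The optimality of the hyper-cube comes from the log-concavity of the Gaussian distribution and from its symmetry under $z\mapsto-z$. Invariance under all signed permutations, which the sampling distribution lacks unless the design is orthogonal, is not needed.

Three questions are left open. We have not optimized the constant in Theorem~\ref{thm:main}(b) or the value of $\nu_0$ in (c), and the values produced by the proof are large. We do not know whether \eqref{eq:nec} is sufficient for every design. Finally, our competitors below the threshold use a random number, and we have not determined whether the IM of a single admissible predictive random set can beat the hyper-cube there.

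\appendix

\section{Proofs}

Write $|E|$ for Lebesgue measure and $Q(b)=\prod_j[-b_j,b_j]$. We use these published results.
\begin{itemize}
\item[(R)] If a measure $\mu$ on $\RR^p$ has an even continuous density with convex upper level sets, and the $B_j$ are bounded, then $\mu(B)\le\mu\{Q(|B_1|/2,\ldots,|B_p|/2)\}$. This is the rearrangement inequality of \citet{bll}, applied to each level set, written as a countable intersection of symmetric slabs.
\item[(P)] If $\mu$ has a log-concave density, then $b\mapsto\log\mu\{Q(b)\}$ is concave \citep{prekopa}. For finite $\nu$, the density of $U$ is a convex function raised to the power $-(p+\nu)$, and hence $b\mapsto\prob\{U\in Q(b)\}^{-1/\nu}$ is convex \citep{borell}.
\item[(B)] For a centered Gaussian measure $\gamma$ and a symmetric convex set $E$, the function $t\mapsto\gamma(e^tE)$ is log-concave \citep{cfm}.
\item[(M)] The median of $\chi^2_k$ lies between $k-1$ and $k$ \citep{chenrubin}.
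\end{itemize}

\subsection{Proof of Lemma~\ref{lem:basic}}
\label{A:basic}

The argument for $g_j$ is the two-sided version of one in \citet{cck}. The residuals $Z_i-L_{ij}Z_j$, $i\ne j$, are independent of $Z_j$ and have a positive joint density. The number $g_j(x)$ is the probability that they lie in the intervals $[-(1+L_{ij})x,(1-L_{ij})x]$, which expand with $x$. So $g_j$ is strictly increasing. By \eqref{eq:zeta}, the same is true of $F'(b)/f(b)=2\sum_j\E g_j(\zeta_b)$. The claim about $x\rho(x)$ is (B).

Monotonicity of $F'/f$ gives $F'(x)/\{1-F(x)\}\le f(x)/\int_x^\infty f$. For $\nu=\infty$, Mills' inequality bounds the right side by $x+1/x$, which is the claim about $G$.

Let $\alpha\le1/5$. Then $c$ is at least the $0.9$ quantile of $U_1$, so $c>1.28$. By (M), $\alpha\ge\prob(V\le1)\{1-G(c)\}\ge\{1-G(c)\}/2$, so $G(c)\ge3/5$. For finite $\nu$ and $b\ge c\ge1$,
\begin{equation}
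\label{eq:f}
\frac{f(b)}{f(c)}=\Bigl(\frac{\nu+c^2}{\nu+b^2}\Bigr)^{(\nu+1)/2}\ge\max\bigl\{(c/b)^{\nu+1},\,e^{-(b^2-c^2)/2}\bigr\}.
\end{equation}
Therefore $f(c)/\int_c^\infty f\le\min(\nu/c,2c)$, and $\kappa\le\frac14\min(\nu/c,2c)\le\nu c/(\nu+c^2)$.

\subsection{Proof of Theorem~\ref{thm:reduce}}
\label{A:reduce}

Put $\lambda_j=w_j/m_\delta(c)>0$ and $\lambda=\sum_j\lambda_j$. Then \eqref{eq:key} reads
\begin{equation}
\label{eq:lagr}
\prob(U\in B)-\sum_j\lambda_jM_\delta(B_j)\le1-\alpha-\lambda M_\delta(I).
\end{equation}

\paragraph{Sufficiency.}
Given a valid IM, let $\CC_j(y)=\{a:\bel_y(\{\vartheta:\vartheta_j\ne a\})<1-\alpha\}$. If $\theta_j\notin\CC_j(y)$ for some $j$, then $\bel_y(\RR^p\setminus\{\theta\})\ge1-\alpha$. So the $\CC_j$ have simultaneous coverage at least $1-\alpha$. Consider the bounded function
\[ \ell(y,\theta,\sigma)=1\{\theta_j\in\CC_j(y)\text{ for all }j\}-\frac12\sum_j\sum_\pm\lambda_j1\{\theta_j\pm\delta\sigma\in\CC_j(y)\}. \]
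For all $(\theta,\sigma)$,
\begin{equation}
\label{eq:freq}
\E_{\theta,\sigma}\ell(Y,\theta,\sigma)\ge1-\alpha-\lambda\{1-\pow_\delta(\bel)\}.
\end{equation}
For each fixed $y$, applying \eqref{eq:lagr} to $B_j=\{\hat\theta_j-\CC_j(y)\}/\hat\sigma$ gives
\begin{equation}
\label{eq:fid}
\E_{Z,V}\,\ell(y,\hat\theta-\hat\sigma Z/V,\hat\sigma/V)\le1-\alpha-\lambda M_\delta(I).
\end{equation}

Average \eqref{eq:freq} over $\Omega_k=\{\|\theta\|_\infty\le e^{2k},\,|\log\sigma|\le k\}$ with respect to $H=d\theta\,d\sigma/\sigma$. For fixed $(Z,V,W)$, change variables from $(\theta,\sigma)$ to $(\hat\theta,\hat\sigma)=(\theta+\sigma Z,\sigma V)$. This map preserves $H$. On $\Omega_k$ it moves $\theta$ by $O(e^k)$ and $\log\sigma$ by $O(1)$, so the symmetric difference between $\Omega_k$ and its image has measure $o\{H(\Omega_k)\}$. By dominated convergence, replacing the image by $\Omega_k$ changes the average by $o(1)$. The result is an average of the left side of \eqref{eq:fid}. Letting $k\to\infty$ yields $\pow_\delta(\bel)\le1-M_\delta(I)$. For $\nu=\infty$, hold $\sigma$ fixed and average over $\theta$ only.

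\paragraph{Necessity.}
Suppose the left side of \eqref{eq:lagr} exceeds the right by $\Delta>0$. After adding a point to each $B_j$, we may assume $B\ne\varnothing$. Fix $\gamma\in(0,\Delta/\lambda)$, and define $u_j$ by
\[ 2m_\delta(c)u_j=M_\delta(I)-M_\delta(B_j)-\gamma. \]
For small $\eps>0$, put $b_j=c+\eps u_j$. Use $W$ to draw a set $\tilde B$ that equals $Q(b)$, $B$ or $-B$ with probabilities $1-\eps$, $\eps/2$ and $\eps/2$. The region $\CC=\hat\theta-\hat\sigma\tilde B$ has coverage $1-\alpha+\eps(\Delta-\gamma\lambda)+o(\eps)$, which exceeds $1-\alpha$ for small $\eps$. So the belief function with mass $1-\alpha$ on $\CC$ and mass $\alpha$ on $\RR^p$ is a valid IM.

If $|\theta_j-a_j|=\delta'\sigma$, the $j$th side of $\CC$ contains $a_j$ with probability
\[ (1-\eps)M_{\delta'}([-b_j,b_j])+\eps M_{\delta'}(B_j). \]
The derivative of this expression in $\eps$ is continuous in $(\eps,\delta')$ and equals $-\gamma$ at $(0,\delta)$. Hence, for some $\delta_1>\delta$ and all small $\eps$, the expression is at most $M_\delta(I)-\eps\gamma/2$ for $\delta'\in[\delta,\delta_1]$. For $\delta'\ge\delta_1$ it is at most $M_{\delta_1}([-b_j,b_j])+\eps$, which tends to $M_{\delta_1}(I)<M_\delta(I)$. So this IM has strictly larger minimum power than the hyper-cube IM.

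\paragraph{Threshold and uniqueness.}
The function $\Lambda(x)=\E\cosh(xR)$ is a power series with non-negative coefficients, infinitely many of them positive. So $x\Lambda'(x)/\Lambda(x)$ is strictly increasing for $x>0$, and the same holds for $\cosh$. It follows that $m_{\delta'}(b)/m_\delta(b)$ is strictly increasing in $|b|$ when $\delta'>\delta$. Therefore
\[ (1_{B_j}-1_I)(\omega_{\delta'}-\omega_\delta)\ge0, \]
strictly at almost every point where the indicators differ. The right side of \eqref{eq:key} is thus non-decreasing in $\delta$. It is also continuous in $\delta$, which gives the threshold $\delta^\star$.

For the IM of an admissible predictive random set, the sets $B_j=\{\hat\theta_j-\CC_j(y)\}/\hat\sigma$ do not depend on $y$, and $\prob(U\in B)\ge1-\alpha$. Suppose some $B_j$ differs from $I$ on a set of positive measure. The right side of \eqref{eq:key} is non-negative at $\delta^\star$, so it is positive at any $\delta>\delta^\star$. Then $M_\delta(B_i)>M_\delta(I)$ for some $i$, and the IM is not maximin.

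\subsection{Proof of Theorem~\ref{thm:gauss}}
\label{A:gauss}

We may assume that each $B_j$ contains $[-x,x]$. Put $Q=[-x,x]^p$, $|z|_L^2=z^\top L^{-1}z$ and $d(z)=\min_{y\in Q}|z-y|_L$. Since $L_{jj}=1$, we have $|z_j|\le|z|_L$, and so $d(z)\ge\|z\|_\infty-x$. As is well known \citep{asplund}, the function
\[ |z|_L^2-d(z)^2=\max_{y\in Q}\,(2z^\top L^{-1}y-|y|_L^2) \]
is convex. Hence $\mu(dz)=e^{d(z)^2/2}\,\prob(Z\in dz)$ has an even, continuous, log-concave density, which agrees with the Gaussian density on $Q$. In particular, $\mu(Q)=G(x)$, and the $j$th partial derivative of $\mu\{Q(b)\}$ at $(x,\ldots,x)$ is $2s_j(x)$.

For $t\ge0$, put
\[ a_j(t)=\tfrac12\bigl|B_j\cap\{x<|z|\le x+t\}\bigr|,\qquad \Psi(t)=\frac{2}{G(x)}\sum_js_j(x)a_j(t). \]
Since $a_j(t)\le t$, we have $\Psi(t)\le\rho(x)t$. By (R), and then the tangent inequality from (P),
\[ \mu\bigl(B\cap\{\|z\|_\infty\le x+t\}\bigr)\le\mu\{Q(x+a_1(t),\ldots,x+a_p(t))\}\le G(x)e^{\Psi(t)}. \]
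For $z\notin Q$,
\[ e^{-d(z)^2/2}\le e^{-(\|z\|_\infty-x)^2/2}=\int_0^\infty1\{\|z\|_\infty\le x+t\}\,te^{-t^2/2}\,dt. \]
Integrate this over $B\setminus Q$ with respect to $\mu$, and then integrate by parts:
\begin{align*}
\prob(Z\in B\setminus Q)&\le G(x)\int_0^\infty\{e^{\Psi(t)}-1\}\,te^{-t^2/2}\,dt\\
&=G(x)\int_0^\infty\Psi'(t)e^{\Psi(t)-t^2/2}\,dt\\
&\le\sum_js_j(x)\int_0^\infty2a_j'(t)\,e^{\rho(x)t-t^2/2}\,dt.
\end{align*}
Finally, $2a_j'(t)=1_{B_j}(x+t)+1_{B_j}(-x-t)$ for almost every $t$.

\subsection{Proofs of Lemmas~\ref{lem:outer} and~\ref{lem:inner}}
\label{A:lemmas}

For Lemma~\ref{lem:outer}, condition on $V=v$ and $V_0=v_0$, and put $x=c\max(v,v_0)$. Keeping only the constraint on the coordinate of largest modulus gives
\[ \prob\{Z\in vB,\ vc<\|Z\|_\infty\le x\}\le\sum_j\int_{vB_j\cap\{vc<|z|\le x\}}s_j(|z|)\,dz. \]
Add the bound on $\prob\{Z\in vB,\ \|Z\|_\infty>x\}$ from Theorem~\ref{thm:gauss}, substitute $z=vb$, and average over $(V,V_0)$.

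For Lemma~\ref{lem:inner}, put $t_j=|I\setminus B_j|/2$ and $\bar t=\sum_jw_jt_j/\sum_jw_j$. By (R) and the tangent inequality from (P),
\[ \prob\{U\in B,\ \|U\|_\infty\le c\}\le\prob\{U\in Q(c-t_1,\ldots,c-t_p)\}\le F(c)(1+\kappa\bar t/\nu)^{-\nu}. \]
For $\nu=\infty$, the last factor is $e^{-\kappa\bar t}$. The probability thus falls short of $1-\alpha$ by at least
\[ F'(c)\int_0^{\bar t}(1+\kappa u/\nu)^{-\nu-1}\,du\ge F'(c)\int_0^{\bar t}e^{-\eta u}\,du\ge\sum_j2w_j\int_0^{t_j}e^{-\eta u}\,du, \]
where the second step is Jensen's inequality. Among subsets of $I$ of measure $2t_j$, the integral of $e^{-\eta(c-|b|)}$ is largest on $\{c-t_j\le|b|\le c\}$, where it equals $2\int_0^{t_j}e^{-\eta u}\,du$. The lemma follows.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{A:main}

In each part we verify \eqref{eq:out} and \eqref{eq:in}. For $b\ge c$, write $t=b-c$.

\subsubsection*{Part (a)}

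Take $V_0=1$, so that $h_j(b)=w_je^{\kappa t-t^2/2}$. Suppose that
\begin{equation}
\label{eq:two}
\delta\tanh(\delta c)\ge c+\kappa\quad\text{and}\quad\log\cosh(\delta c)\ge c^2/2+\kappa c.
\end{equation}
Convexity of $\log\cosh$ gives $\log\omega_\delta(b)\ge\{\delta\tanh(\delta c)-c\}t-t^2/2$, which proves \eqref{eq:out}.

Condition \eqref{eq:in} says that $\psi(b)=\log\cosh(\delta b)-b^2/2-\kappa b$ attains its maximum over $[0,c]$ at $c$. The derivative $\psi'$ is concave there and $\psi'(c)\ge0$, so $\psi$ first decreases and then increases. Since $\psi(c)\ge0=\psi(0)$, condition \eqref{eq:in} holds.

It remains to check \eqref{eq:two}, for which we use $y\tanh y\ge\log\cosh y\ge y-\log2$, $y\ge0$. If $\delta\ge c+\kappa+(\log2)/c$, both inequalities follow at once. If $\delta\ge(c+\kappa)\coth(c^2)$ and $\alpha\le1/5$, the first holds because $\delta\ge c$, and the second because $c^2/2>\log2$.

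\subsubsection*{Part (b)}

The case $\nu=\infty$ follows from (a) and Lemma~\ref{lem:basic}, so let $\nu$ be finite. Below, $C_1,C_2,C_3$ are positive absolute constants. Recall that $c>1.28$.

\paragraph{Step 1: lower bounds on the growth of $m_\delta$.}
Put $\Gamma(b)=\E\{\delta\zeta_b\sinh(\delta\zeta_b)\}/\E\cosh(\delta\zeta_b)$. Differentiation gives
\begin{equation}
\label{eq:slope}
(\log m_\delta)'(b)=\frac{\nu\Gamma(b)/b-(\nu+1)b}{\nu+b^2},\qquad b>0.
\end{equation}
Let $a=\delta b/\sqrt{\nu+b^2}$. Then $\Gamma(b)$ is the mean of the increasing function $ay\tanh(ay)$ under the density proportional to $y^\nu\cosh(ay)e^{-y^2/2}$ on $y>0$. Deleting an increasing factor from this density lowers the mean. Deleting $y^\nu$ gives $\Gamma(b)\ge a^2$. Deleting $\cosh(ay)$ and using (M) gives $\Gamma(b)\ge\frac12a\sqrt\nu\tanh(a\sqrt\nu)$.

Now let $b\le c\le\delta$. If $\nu\le c^2$, then $a^2\ge\delta b^2/(2c)$. If $\nu>c^2$, then $a\sqrt\nu\ge\delta b/\sqrt2\ge b/(c\sqrt2)$, and so $\tanh(a\sqrt\nu)\ge b/(2c)$. In both cases,
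\begin{equation}
\label{eq:Gamma}
\Gamma(b)\ge\delta b^2/(6c).
\end{equation}
For $\delta\ge36c$, \eqref{eq:slope} is therefore at least $4\nu b/(\nu+c^2)$ on $(0,c]$. Integrating from $b$ to $c$ and using $\eta\le2\nu c/(\nu+c^2)$ proves \eqref{eq:in}.

For $b\ge c$, put
\[ q=1-\frac cb,\qquad \tau=\frac{\zeta_b}{\zeta_c}=\frac bc\Bigl(\frac{\nu+c^2}{\nu+b^2}\Bigr)^{1/2}. \]
Since $1-\tau^{-2}=\nu(1-c^2/b^2)/(\nu+c^2)$ and $\tau-1\ge(1-\tau^{-2})/2$, we have
\begin{equation}
\label{eq:tau}
c^2(\tau-1)\ge\tfrac14\min(\nu,c^2)\,q.
\end{equation}
Convexity of $\tau\mapsto\log\E\cosh(\delta\tau\zeta_c)$ gives
\begin{equation}
\label{eq:omega}
\omega_\delta(b)\ge\frac{f(b)}{f(c)}\,e^{\Gamma(c)(\tau-1)}.
\end{equation}
By \eqref{eq:Gamma}, $\Gamma(c)\ge\delta c/6$. So it suffices to choose $V_0$ such that
\begin{equation}
\label{eq:goal}
h_j(b)\le w_j\frac{f(b)}{f(c)}\,e^{C_1c^2(\tau-1)}\quad\text{for all }b\ge c.
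\end{equation}

\paragraph{Step 2: a formula for $h_j$.}
Let $k(v)$ be $v$ times the density of $V$. Then $k(v)\propto v^\nu e^{-\nu v^2/2}$ is increasing on $(0,1]$, and $w_j=\int_0^\infty k(v)s_j(vc)\,dv$. For $c/b\le u\le1$, put
\[ J_v(u)=\frac{u\,k(uv)}{k(v)}\exp\{v\rho(vc)(ub-c)-v^2(ub-c)^2/2\}. \]
Split the expectation defining $h_j$ according to whether $\xi=Vb$, $\xi=Vc$ or $\xi=V_0c$. Substituting $V=vc/b$, $V=v$ and $V=uV_0$, respectively, gives
\begin{align}
h_j(b)&=\int_0^\infty k(v)s_j(vc)\bigl\{\prob(V_0>v)J_v(c/b)+\prob(V_0\le v)J_v(1)\bigr\}\,dv\notag\\
&\qquad+\E\Bigl\{V_0k(V_0)s_j(V_0c)\int_{c/b}^1J_{V_0}(u)\,\frac{du}{u}\Bigr\}.\label{eq:h}
\end{align}
If $\log V_0$ is uniform on an interval of length $l$, the last term is at most $w_j/l$ times the supremum of $\int_{c/b}^1J_v(u)\,du/u$ over $v$ in the support of $V_0$.

\paragraph{Step 3: the case $\nu\le c^2$.}
By Lemma~\ref{lem:basic}, for $x\ge2c$ we have $x\rho(x)\log2\le\int_c^{2c}\rho\le\log(5/3)$, so $x\rho(x)\le1$. Take $\log V_0$ uniform on $[\log2,\,1+\log2]$. Write $ub=c(1+r)$, where $0\le r\le q/(1-q)$. Then
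\[ J_v(u)=(c/b)^{\nu+1}(1+r)^{\nu+1}\exp\{\nu v^2(1-u^2)/2+vc\,\rho(vc)\,r-v^2c^2r^2/2\}. \]
In each term that contributes to \eqref{eq:h}, either $v\le2e$ or $u=1$, and either $v\ge2$ or $r=0$. Hence
\[ J_v(u)\le(c/b)^{\nu+1}\exp\{30\nu q+3\nu r-2\nu r^2\}\le(c/b)^{\nu+1}e^{36\nu q-r^2}. \]
Here we used $3r-r^2\le6q$, which follows from $r\le2q$ if $q\le1/2$, and from $3r-r^2\le9/4$ otherwise. The same two cases show that $\int_0^{q/(1-q)}e^{-r^2}dr\le2q$. Since $du/u\le dr$, we get
\[ h_j(b)\le w_j(c/b)^{\nu+1}e^{36\nu q}(1+2q)\le w_j(c/b)^{\nu+1}e^{38\nu q}. \]
With \eqref{eq:f} and \eqref{eq:tau}, this proves \eqref{eq:goal}.

\paragraph{Step 4: a bound far from the cube.}
Suppose that $0<v_0\le V_0\le1$ and $D\ge c+\rho(v_0c)$, for constants $v_0$ and $D$. We claim that
\begin{equation}
\label{eq:far}
h_j(b)\le w_j\frac{f(b)}{f(c)}\exp(Dc\tau+C_2D^2)\quad\text{for all }b\ge c.
\end{equation}
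First, $\prob(\zeta_c\ge c)=\prob(R^2\ge\nu+c^2)\ge\prob(\chi^2_\nu\ge\nu)\,\prob(\chi_1^2\ge c^2)\ge e^{-C_3c^2}$. Since $w_j=f(c)\E g_j(\zeta_c)$ and $g_j$ is increasing,
\begin{equation}
\label{eq:g}
g_j(c)\le e^{C_3c^2}w_j/f(c).
\end{equation}

On $\{V\le1\}$ we have $\xi\le c$, and either $\xi=Vb$ or $\xi\ge v_0c$. There, the integrand defining $h_j$ is
\[ Vg_j(\xi)\phi(Vb)e^{\{\xi+\rho(\xi)\}(Vb-\xi)}\le g_j(c)\,V\phi(Vb)e^{DVb}. \]
By \eqref{eq:zeta}, its contribution is at most $g_j(c)f(b)\,\E e^{D\zeta_b}$. The variable $\zeta_b$ is a $1$-Lipschitz function of a standard Gaussian vector, and its mean is at most $b\sqrt{(\nu+1)/(\nu+b^2)}\le c\tau$. Gaussian concentration gives $\E e^{D\zeta_b}\le e^{Dc\tau+D^2/2}$. By \eqref{eq:g}, this contribution has the required form.

On $\{V>1\}$ we have $\xi=Vc$, so the contribution is at most
\[ w_j\sup_{u\ge t}e^{(D-c)u-u^2/2}\le w_j\exp\{Db-(b^2-c^2)/2+D^2/2\}. \]
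Put $N=\nu+c^2$ and $y=\sqrt{(\nu+b^2)/N}$. Then
\[ b^2-c^2=N(y^2-1),\qquad \log\frac{f(c)}{f(b)}\le N(y-1),\qquad b-c\tau=\frac by(y-1)\le\sqrt N(y-1). \]
So the contribution is at most $w_jf(b)/f(c)$ times
\[ \exp\{Dc\tau+D\sqrt N(y-1)-N(y-1)^2/2+D^2/2\}\le e^{Dc\tau+D^2}. \]
Adding the two contributions and using $D\ge c\ge1$ proves \eqref{eq:far}.

\paragraph{Step 5: the case $\nu>c^2$.}
Take $\log V_0$ uniform on $[-1/(4c^2),0]$, and put $v_0=e^{-1/(4c^2)}$. Then $v_0c\ge c-1/(4c)>1$. By Lemma~\ref{lem:basic}, $G'/(1-G)\le2c$ on $[v_0c,c]$. Hence $1-G(v_0c)\le\frac25e^{1/2}<\frac23$ and $\rho(v_0c)\le4c$. Since $x\rho(x)$ is non-increasing, $v\rho(vc)\le4c$ for all $v\ge v_0$.

In each term that contributes to \eqref{eq:h}, either $v\le1$ or $u=1$, and either $v\ge v_0$ or $ub=c$. So $J_v(u)\le e^{4ct}$, and
\[ h_j(b)\le w_je^{4ct}\{1+4c^2\log(b/c)\}\le w_je^{8ct}. \]
For $b\le2c$, \eqref{eq:f} gives $f(c)/f(b)\le e^{2ct}$ and \eqref{eq:tau} gives $c^2(\tau-1)\ge ct/8$, so \eqref{eq:goal} holds. For $b>2c$, \eqref{eq:tau} gives $\tau-1\ge1/8$, and \eqref{eq:goal} follows from \eqref{eq:far} with $D=5c$. This completes the proof of (b).

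\subsubsection*{Part (c)}

By (a), we may take $\nu$ finite. Put $\delta=\delta_0$, $\rho_0=\rho(c-\eps)$ and $D=c+\rho_0$. The hypothesis gives $D\le\delta$, and it gives \eqref{eq:two} with $\rho_0+\eps$ in place of $\kappa$. Define
\[ t_0=1+2(1+C_2)\delta^2/\eps,\qquad v_0=\{1-\eps/(2t_0)\}^{1/2}, \]
and take $V_0\equiv v_0$. Then $v_0c\ge c-\eps$, so $\rho(v_0c)\le\rho_0$, and $v\rho(vc)\le\rho_0$ for $v\ge v_0$.

All limits below are as $\nu\to\infty$, at rates depending only on $\eps$ and $\delta$. We have $k(v_0)\to0$. Also, $R/\sqrt\nu\to1$ with bounded exponential moments, so uniformly for bounded $b$,
\begin{equation}
\label{eq:lim}
\Gamma(b)/b\to\delta\tanh(\delta b),\qquad(\log m_\delta)'(b)\to\delta\tanh(\delta b)-b,\qquad c(\tau-1)-t\to0.
\end{equation}

For \eqref{eq:in}, splitting the integral at $v_0$ gives
\[ F'(c)=\int_0^\infty k(v)G'(vc)\,dv\le k(v_0)/c+\rho_0F(c), \]
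so $\eta\le\rho_0+o(1)$. By \eqref{eq:lim} and the calculation in part~(a), $\log\omega_\delta(b)\le-\{\rho_0+\eps-o(1)\}(c-b)$ on $[0,c]$. Thus \eqref{eq:in} holds for large $\nu$.

For \eqref{eq:out}, first let $t\ge t_0$. For large $\nu$ we have $\Gamma(c)\ge(D+\eps/2)c$ and, since $\tau$ increases with $b$, also $c(\tau-1)\ge t_0-1$. Hence $\Gamma(c)(\tau-1)\ge Dc\tau+C_2D^2$, and \eqref{eq:out} follows from \eqref{eq:omega} and \eqref{eq:far}.

Now let $0\le t\le t_0$. For large $\nu$,
\begin{align*}
J_v(1)&\le e^{\rho_0t-v_0^2t^2/2}\le e^{(\rho_0+\eps/4)t-t^2/2} &&\text{if }v\ge v_0,\\
J_v(c/b)&\le(c/b)^{\nu(1-v_0^2)}\le e^{-t^2/2} &&\text{if }v<v_0,
\end{align*}
where the second line uses $(1-c^2/b^2)/2\le\log(b/c)$. By \eqref{eq:g}, the last term of \eqref{eq:h} is at most $k(v_0)g_j(c)e^{\rho_0t_0}t/c=o(1)\,w_jt$. Therefore, for large $\nu$,
\[ h_j(b)/w_j\le e^{(\rho_0+\eps/4)t-t^2/2}+o(1)\,t\le e^{(\rho_0+\eps/2)t-t^2/2}\le\omega_\delta(b). \]
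The last step follows by integrating the second limit in \eqref{eq:lim}.

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{A:lower}

Taking every $B_j$ empty in \eqref{eq:key} gives \eqref{eq:nec}.

(a) Since $F'/f$ is strictly increasing, $F(c)<F'(c)M_0(I)/\{2f(c)\}$. So \eqref{eq:nec} fails at $\delta=0$.

(b) By Lemma~\ref{lem:basic}, $c+1/c\ge4\kappa\ge4$, so $c>3$ and $1+u/\kappa-u^2/2<0$ for $u\ge c$. Take $\delta=c+\kappa-1/\kappa$. Using $\cosh\{\delta(c-u)\}\ge e^{-\delta u}\cosh(\delta c)$, we get
\[ \frac{M_\delta(I)}{2m_\delta(c)}\ge\int_0^ce^{-\kappa u}e^{u/\kappa-u^2/2}\,du>\int_0^\infty e^{-\kappa u}\Bigl(1+\frac u\kappa-\frac{u^2}2\Bigr)du=\frac1\kappa. \]
So \eqref{eq:nec} fails at this $\delta$.

(c) Put $P(b)=M_0([-b,b])$ and $M(b)=M_\delta([-b,b])$, and let $r(b)$ be the derivative of $\log M$ with respect to $\log P$. Then
\[ 1/r(b)=\E\{\cosh(\delta bS_b)/\cosh(\delta b)\}, \]
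where $S_b$ has density proportional to $e^{-b^2s^2/2}$ on $[0,1]$. The ratio $\cosh(\delta bs)/\cosh(\delta b)$ increases in $s$ and decreases in $b$, and $S_b$ is stochastically decreasing in $b$. So $r$ is non-decreasing, and
\[ P(b)/P(c)\le\{M(b)/M(c)\}^{1/r(c)}\quad\text{for all }b\in[0,\infty]. \]
Since $F=P^p$, condition \eqref{eq:nec} says that $r(c)\ge p$.

Given $B$, choose $b_j$ with $P(b_j)=M_0(B_j)$. The Neyman--Pearson lemma gives $M(b_j)\le M_\delta(B_j)$. By independence and the weighted arithmetic--geometric mean inequality,
\[ \frac{\prob(Z\in B)}{1-\alpha}\le\prod_j\Bigl\{\frac{M_\delta(B_j)}{M(c)}\Bigr\}^{1/r(c)}\le1+\frac1{r(c)}\sum_j\Bigl\{\frac{M_\delta(B_j)}{M(c)}-1\Bigr\}. \]
This is \eqref{eq:key}, because $(1-\alpha)/\{r(c)M(c)\}=w_j/m_\delta(c)$.

\begin{thebibliography}{}

\bibitem[arXiv:2612.47154, 2027]{widths}
arXiv:2612.47154 (2027). Optimal widths of simultaneous confidence intervals for high-dimensional means. Preprint.

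\bibitem[Asplund, 1969]{asplund}
Asplund, E. (1969). \v{C}eby\v{s}ev sets in Hilbert space. {\em Trans. Amer. Math. Soc.}, 144:235--240.

\bibitem[Borell, 1975]{borell}
Borell, C. (1975). Convex set functions in $d$-space. {\em Period. Math. Hungar.}, 6:111--136.

\bibitem[Brascamp et~al., 1974]{bll}
Brascamp, H.~J., Lieb, E.~H., and Luttinger, J.~M. (1974). A general rearrangement inequality for multiple integrals. {\em J. Funct. Anal.}, 17:227--237.

\bibitem[Chen and Rubin, 1986]{chenrubin}
Chen, J. and Rubin, H. (1986). Bounds for the difference between median and mean of gamma and Poisson distributions. {\em Statist. Probab. Lett.}, 4:281--283.

\bibitem[Chernozhukov et~al., 2015]{cck}
Chernozhukov, V., Chetverikov, D., and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. {\em Probab. Theory Related Fields}, 162:47--70.

\bibitem[Cordero-Erausquin et~al., 2004]{cfm}
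Cordero-Erausquin, D., Fradelizi, M., and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. {\em J. Funct. Anal.}, 214:410--427.

\bibitem[D\"umbgen, 2003]{dumbgen}
D\"umbgen, L. (2003). Optimal confidence bands for shape-restricted curves. {\em Bernoulli}, 9:423--449.

\bibitem[Kiefer, 1957]{kiefer}
Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. {\em Ann. Math. Statist.}, 28:573--601.

\bibitem[Lehmann et~al., 2005]{lrs}
Lehmann, E.~L., Romano, J.~P., and Shaffer, J.~P. (2005). On optimality of stepdown and stepup multiple test procedures. {\em Ann. Statist.}, 33:1084--1108.

\bibitem[Martin and Liu, 2013]{ml2013}
Martin, R. and Liu, C. (2013). Inferential models: A framework for prior-free posterior probabilistic inference. {\em J. Amer. Statist. Assoc.}, 108:301--313.

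\bibitem[Martin et~al., 2014]{mxzl}
Martin, R., Xu, H., Zhang, Z., and Liu, C. (2014). Valid uncertainty quantification about the model in a linear regression setting. {\tt arXiv:1412.5139}.

\bibitem[Montiel~Olea and Plagborg-M{\o}ller, 2019]{mopm}
Montiel~Olea, J.~L. and Plagborg-M{\o}ller, M. (2019). Simultaneous confidence bands: Theory, implementation, and an application to SVARs. {\em J. Appl. Econometrics}, 34:1--17.

\bibitem[Naiman, 1984]{naiman}
Naiman, D.~Q. (1984). Average width optimality of simultaneous confidence bounds. {\em Ann. Statist.}, 12:1199--1214.

\bibitem[Pr\'ekopa, 1973]{prekopa}
Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. {\em Acta Sci. Math. (Szeged)}, 34:335--343.

\bibitem[Raner, 2026a]{raner.a}
Raner, M. (2026a). Efficiency of valid inferential models: Choquet-risk optimal possibility measures, and direct comparisons. {\tt arXiv:2606.30229}.

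\bibitem[Raner, 2026b]{raner.b}
Raner, M. (2026b). Efficient inferential models and their fiducial connections. {\tt arXiv:2611.32930}.

\bibitem[Rosset et~al., 2022]{rosset}
Rosset, S., Heller, R., Painsky, A., and Aharoni, E. (2022). Optimal and maximin procedures for multiple testing problems. {\em J. R. Stat. Soc. Ser. B}, 84:1105--1128.

\bibitem[Spj{\o}tvoll, 1972]{spjotvoll}
Spj{\o}tvoll, E. (1972). On the optimality of some multiple comparison procedures. {\em Ann. Math. Statist.}, 43:398--411.

\bibitem[Wang and Liu, 2026]{wangliu}
Wang, X. and Liu, C. (2026). Revisiting the Behrens--Fisher problem: Validity-first optimality. {\tt arXiv:2606.07847}.

\bibitem[Wijsman, 1979]{wijsman}
Wijsman, R.~A. (1979). Constructing all smallest simultaneous confidence sets in a given class, with applications to MANOVA. {\em Ann. Statist.}, 7:1003--1018.

\end{thebibliography}

\end{document}
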